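# Binary Collapse

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classifiers trained with cross entropy and an $\ell_2$ penalty exhibit neural collapse: each class shrinks to a vertex of a regular simplex. Recent work shows that this can fail under the decoupled weight decay of AdamW, and leaves open what takes its place. We answer this question for the unconstrained feature model. Up to a sharp threshold on the logit scale, and for any dimension, number of classes and data frequencies, the local minimizers are exactly the binary codes with no constant coordinate. All features of a class, together with its classifier, equal one sign vector. Above the threshold, this remains true in all but $K-2$ coordinates, where $K$ is the number of classes. We prove that convergent AdamW flows almost always end near such configurations. For balanced classes and matching sizes, the global minimizers include the Hadamard, Hamming, Nordstrom–Robinson and Golay codes.

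## 1 Introduction

The geometry of a trained classifier is often regarded as a property of the task and the loss, with the optimizer serving only to find it. The standard example is neural collapse [1], in which the features of each class merge and align with their classifier, and the classes form a regular simplex. Its theoretical explanations use Euclidean penalties or constraints. Much of modern training instead uses AdamW [2], whose weight decay acts as a bound on each coordinate [3]. Zhao, Cheng, Masarczyk and Lucchi [4] showed that this difference can prevent neural collapse. Which geometry does decoupled weight decay select instead?

Our starting point is an idea of Laurent, von Brecht and Bresson [5]. They found that words with the same role receive embeddings of different lengths when the embeddings are *penalized*, but identical embeddings when LayerNorm *constrains* them. Their proof applies Jensen's inequality on Hamming spheres and then uses a mean value property of the classes. AdamW also imposes a constraint, so the same mechanism is available without a normalization layer. Moreover the constraint set is a cube, and the Hamming geometry that [5] builds into the data now emerges from training. We establish the following.

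(i) At every local minimizer, the features of a class coincide, whatever their frequencies. They also agree with the classifier, and equal $\pm1$, in all but at most $K-2$ coordinates.

(ii) If the logit scale $\tau$ is at most $1$, there are no exceptional coordinates. Up to a shift of the biases, there are exactly $(2^K-2)^d$ local minimizers in dimension $d$, one for each binary code with no constant coordinate. The threshold $1$ is sharp.

(iii) In this range the global minimizers are good error-correcting codes. With balanced classes they form a centered regular simplex exactly when one can be inscribed in the vertices of the cube.

We call this phenomenon *binary collapse*.

### 1.1 Related works

The unconstrained feature model treats the last-layer features as free variables. With balanced classes, enough dimensions and Euclidean regularization, its minimizers are simplices [6, 7, 8], and for $d>K$ the penalized problem has no spurious local minimizer [8]. When there are more classes than a simplex can hold, spherical codes appear [9, 10]. All of these problems are rotation invariant, and ours is not.

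Xie and Li [3] proved that limits of full-batch AdamW, under conditions on its hyperparameters, are stationary points of an $\ell_\infty$-constrained problem. Chen, Liu, Liang and Liu [11] obtained a similar description of Lion, and the barrier function in our Appendix D is an instance of their construction. The closest work is [4]. It gives extensive experiments, and proves that sign descent with decoupled decay, run on fixed features, violates a necessary condition for neural collapse. To our knowledge, the minimizers with jointly trained features have not been described before.

Binary class codes have long been *prescribed* as output codes [12], whereas here they are learned. Theorem 3 adapts the argument of [5] directly. Perturbing a feature and a classifier together to find negative curvature is a device from [8]. Theorem 4 extends Delsarte's bound [13] to cross entropy with biases, and relies on the optimality results of Ashikhmin and Barg [14] and Cohn and Zhao [15]. Theorem 5 uses classical random coding.

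### 1.2 Limitations

Our model is exact for an embedding table followed by a linear head, and is an idealization for deep networks. The biases are trained without decay, and our proofs use this. The dynamical results concern full-batch flows in continuous time. We prove convergence when the moment estimates have no memory. With memory we assume convergence, as [3] does, and identify the limit. For general $K$ and $d$ we bound the risk and the distances of an optimal code, but do not name the code.

### 1.3 Reproducibility

There are no experiments. Every example follows from the theorems by a short hand computation.

## 2 A tale of two weight decays

Consider a finite set of inputs, which we call words. Word $s$ has a label $y(s)\in[K]$ and a frequency $\mu_s>0$, with $\sum_s\mu_s=1$. We assume $K\ge2$ and that every class occurs. The model has a feature $h_s\in\mathbb R^d$ for each word, and a classifier $w_k\in\mathbb R^d$ and bias $b_k$ for each class. The risk is

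$$
\mathcal R(W,H,b)=-\sum_s\mu_s\log p_{s,y(s)},\qquad
p_{s,k}=\frac{e^{\tau\langle w_k,h_s\rangle+b_k}}{\sum_j e^{\tau\langle w_j,h_s\rangle+b_j}},
$$

where $W$ and $H$ have rows $w_k$ and $h_s$.

Ordinary weight decay adds a multiple of $\|W\|_F^2+\|H\|_F^2$ to the risk. Decoupled decay with coefficient $\lambda$ instead bounds each entry by $1/\lambda$ [3]. After rescaling, the problem becomes

$$
\text{minimize }\mathcal R(W,H,b)\quad\text{subject to}\quad w_k,\,h_s\in[-1,1]^d,\quad b\in\mathbb R^K. \tag{1}
$$

If the original network multiplies its inner products by $\alpha$, then $\tau=\alpha/\lambda^2$. For example, with $\alpha=1/d$ and $\lambda=0.1$, we have $\tau\le1$ as soon as $d\ge100$. In this section we take $\tau\le 1$ and write $\rho=e^{-2\tau}$.

### 2.1 The balanced case

Take four equally frequent classes in dimension three. A small $\ell_2$ penalty produces a regular tetrahedron with arbitrary orientation. The global minimizers of (1) are also tetrahedra, but they must sit on alternate corners of the cube:

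$$
(+,+,+),\quad(+,-,-),\quad(-,+,-),\quad(-,-,+).
$$

Their risk is $\log(1+3\rho^2)$. The landscape, however, has $14^3=2744$ local minimizers. One of them places two classes at $(+,+,+)$ and two at $(-,-,-)$, with risk $\log(2+2\rho^3)$.

With three classes, no local minimizer is a centered simplex, because three signs cannot sum to zero. With sixteen classes in dimension seven there is no room for a simplex at all. There the Hamming code is a global minimizer, with risk $\log(1+7\rho^3+7\rho^4+\rho^7)$.

### 2.2 The long-tailed case

Now let the words within each class follow Zipf's law. The gradient of the risk with respect to $h_s$ carries a factor $\mu_s$. An $\ell_2$ penalty balances this gradient against $h_s$ itself, so rare words receive short embeddings, as in [5]. The optimality conditions of (1) involve only the *sign* of each partial derivative, and the factor $\mu_s$ drops out. The rarest word of a class therefore lands on the same corner as the most frequent one.

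## 3 Theory

All proofs are in the appendix.

**Notation.** Let $\pi_k=\sum_{y(s)=k}\mu_s$ be the frequency of class $k$, and let $\bar h_k=\pi_k^{-1}\sum_{y(s)=k}\mu_sh_s$ be its mean feature. The classes are *balanced* if every $\pi_k$ equals $1/K$. Adding a constant to all biases does not change the risk, and we identify points that differ in this way. We set

$$
\rho=e^{-2\tau},\qquad \kappa=\Big(\frac{1+\rho}{2}\Big)^d,\qquad \mathrm{Ent}(\pi)=-\sum_k\pi_k\log\pi_k .
$$

**The AdamW flow.** Write $\theta=(W,H,b)$ and $g=\nabla\mathcal R(\theta)$. Let $\Lambda$ be the diagonal matrix equal to $1$ on the entries of $W,H$ and to $0$ on the biases. With all operations taken coordinatewise, the AdamW flow is

$$
\dot\theta=-\frac{m}{\sqrt{v+\varepsilon^2}}-\Lambda\theta,\qquad \dot m=\gamma_1(g-m),\qquad \dot v=\gamma_2(g^2-v), \tag{2}
$$

where $v(0)\ge0$ and $\gamma_1\ge\gamma_2>0$. This ordering corresponds to the usual choice $\beta_1\le\beta_2$. The memoryless version is a smoothed sign descent:

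$$
\dot\theta=-\frac{g}{\sqrt{g^2+\varepsilon^2}}-\Lambda\theta. \tag{3}
$$

**Codes.** A *code* is a list $Z=(z_1,\dots,z_K)$ of vectors in $\{\pm1\}^d$, with repetitions allowed. We write $\mathrm{dist}$ for Hamming distance. The *distance distribution* of $Z$ is $B_r=\frac1K|\{(k,j):\mathrm{dist}(z_k,z_j)=r\}|$. A *Plotkin code* is one in which the distance between any two codewords is

$$
\Delta=\frac{dK\omega}{2(K-1)},\qquad\text{where}\quad \omega=\begin{cases}1&K\text{ even},\\ 1-K^{-2}&K\text{ odd}.\end{cases}
$$

**Collapse configurations.** We distinguish two degrees of collapse.

**Definition 1 (Near-binary collapse).** A feasible point of (1) is in near-binary collapse if

1. $h_s=\bar h_{y(s)}$ for every word $s$;
2. for each class $k$, we have $w_{k,i}=\bar h_{k,i}\in\{\pm1\}$ for all but at most $K-2$ coordinates $i$.

**Definition 2 (Binary collapse).** A feasible point of (1) is in binary collapse if, for some code $Z$ in which every coordinate takes both signs,

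1. $w_k=z_k$ for every class and $h_s=z_{y(s)}$ for every word;
2. $b$ is the unique minimizer of $\mathcal R(W,H,\cdot)$.

### 3.1 Proving collapse

Our first result describes the local minimizers without any symmetry assumption.

**Theorem 1 (Binary collapse).** *Let $K\ge2$, $d\ge1$ and the frequencies $\mu_s>0$ be arbitrary.*

1. *For every $\tau>0$, every local minimizer of (1) is in near-binary collapse.*
2. *If $\tau\le1$, every local minimizer is in binary collapse.*
3. *Conversely, for every $\tau>0$, every point in binary collapse is a strict local minimizer.*
4. *For every $\tau>1$, some instance of (1) has a strict local minimizer that is not binary.*

For $\tau\le1$, the set of locally optimal pairs $(W,H)$ is therefore independent of the frequencies. The next theorem shows that training leads to the same configurations.

**Theorem 2 (Collapse along the flow).** *Fix an instance of (1). Let $\mathcal C$ be the set of points in binary collapse if $\tau\le1$, and in near-binary collapse if $\tau>1$. For every $\delta>0$, the following hold for all sufficiently small $\varepsilon>0$.*

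1. *For almost every initial state $(\theta,m,v)$, if the flow (2) converges, then the limit of $\theta$ is within $\delta$ of $\mathcal C$.*
2. *The flow (3) converges whenever the entries of $W,H$ start in $(-1,1)$. For almost every such start, its limit is within $\delta$ of $\mathcal C$.*
3. *For each point in binary collapse, the flow (3) ends within $\delta$ of that point from a nonempty open set of starts.*

### 3.2 Identifying the code

We now turn to global minimizers. Our first result holds for every $\tau$, and we state it for the sentence model of [5]. The labels $y(s)\in[K]$ are now *concepts*, and the classes are the strings of a set $\Gamma\subset[K]^L$ with $|\Gamma|\ge2$. To generate a sentence, draw $x\in\Gamma$ uniformly. Then draw each word $s_\ell$ independently from concept $x_\ell$, with probabilities proportional to $\mu$. The logit of class $x'$ is

$$
\tau\sum_{\ell=1}^L\langle w_{x',\ell},h_{s_\ell}\rangle+b_{x'} .
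$$

We minimize the expected cross entropy over $w_{x,\ell},h_s\in[-1,1]^d$ and free biases. The case $L=1$, $\Gamma=[K]$ is problem (1) with balanced classes.

**Assumption 1 (Mean value property).** For each $r\ge1$, the number $n_r$ of strings of $\Gamma$ at distance $r$ from $x$ is the same for all $x\in\Gamma$. For each position $\ell$ and concept $k\ne x_\ell$, exactly $n_r\,r/(L(K-1))$ of these strings have $k$ in position $\ell$.

This holds for $\Gamma=[K]^L$. By invariance under shifts and scalar multiplication, it also holds for every nonzero cyclic linear code over a field with $K$ elements.

**Theorem 3 (Full collapse without normalization).** *Under Assumption 1, for any $\tau>0$ and any word frequencies, the risk is at least*

$$
\log\Big(1+\sum_{r=1}^Ln_r\,\rho^{\,r\Delta}\Big).
$$

*If $Z$ is a Plotkin code, this bound is attained by*

$$
h_s=z_{y(s)},\qquad w_{x,\ell}=z_{x_\ell},\qquad b\text{ constant}. \tag{4}
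$$

*Conversely, any point that attains the bound has the form (4) for some code $Z$. When $\Gamma=[K]^L$, this code is a Plotkin code.*

This determines when classical neural collapse survives. Sign vectors form a regular simplex centered at the origin exactly when their pairwise inner products equal $-d/(K-1)$. Equivalently, $K$ is even and they form a Plotkin code. Consider (1) with balanced classes.

- If such a code exists, then every global minimizer is a centered simplex, by Theorem 3.
- If none exists and $\tau\le1$, then no local minimizer is a centered simplex, by Theorem 1.

Existence requires $K-1$ to divide $d$. For $d=K-1$, appending a coordinate equal to $1$ shows that it is equivalent to the existence of a Hadamard matrix of order $K$.

Beyond the simplex, optimal codes have several distances. Define the Krawtchouk polynomials by $\sum_j\mathcal K_j(r)t^j=(1+t)^{d-r}(1-t)^r$. A *quasicode* is a vector $B=(B_0,\dots,B_d)\ge0$ with $B_0=1$ and $\sum_rB_r\mathcal K_j(r)\ge0$ for all $j$. Its *size* is $\sum_r B_r$.

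A code with $K$ distinct codewords is *LP universally optimal* if, for every $0\le j\le d$, its distance distribution minimizes $\sum_rB_r\binom{d-r}{j}$ among quasicodes of size $K$. Cohn and Zhao [15], building on [14], prove this property for the following codes, among others.

| Code | $d$ | $K$ |
|---|---|---|
| Rows of a Hadamard matrix and their negatives | $4n$ | $8n$ |
| Hamming | $2^n-1$ | $2^{d-n}$ |
| Nordstrom–Robinson | $16$ | $256$ |
| Golay and extended Golay | $23$ and $24$ | $4096$ |

**Theorem 4 (Collapse to optimal codes).** *Let $\tau\le1$ and let the classes be balanced. Suppose there is an LP universally optimal code with $K$ codewords in dimension $d$, and let $B^\star$ be its distance distribution. Then the minimum of (1) is $\log\sum_rB^\star_r\rho^r$. The minimizers are exactly the points in binary collapse whose code has distance distribution $B^\star$.*

Our last theorem covers all sizes and all frequencies.

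**Theorem 5 (Arbitrary sizes and frequencies).** *Let $\tau\le1$. The minimum $\mathcal R^\star$ of (1) satisfies*

$$
\mathrm{Ent}(\pi)+\log\kappa\;\le\;\mathcal R^\star\;\le\;\log\Big(1+\kappa\sum_{k\ne j}\sqrt{\pi_k\pi_j}\Big).
$$

*The code of any global minimizer satisfies*

$$
\frac{\langle z_k,z_j\rangle}{d}\le\frac\tau2+\frac{\log(2K/\pi_j)}{2\tau d}\qquad\text{for all }k\ne j .
$$

For balanced classes this gives $\log(K\kappa)\le\mathcal R^\star\le\log(1+K\kappa)$, so the model can hold about $1/\kappa$ classes. The upper bound is valid for every $\tau$, and for $\tau>1$ it is below $K(0.57)^d$. The hypothesis $\tau\le1$ therefore covers every instance whose optimal risk exceeds this exponentially small value.

## References

[1] V. Papyan, X. Y. Han, D. Donoho. Prevalence of neural collapse during the terminal phase of deep learning training. *PNAS*, 2020.

[2] I. Loshchilov, F. Hutter. Decoupled weight decay regularization. *ICLR*, 2019.

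[3] S. Xie, Z. Li. Implicit bias of AdamW: $\ell_\infty$-norm constrained optimization. *ICML*, 2024.

[4] J. Zhao, T. S. Cheng, W. Masarczyk, A. Lucchi. Optimizer choice matters for the emergence of neural collapse. *ICLR*, 2026.

[5] T. Laurent, J. von Brecht, X. Bresson. Feature collapse. arXiv:2305.16162, 2023.

[6] J. Lu, S. Steinerberger. Neural collapse under cross-entropy loss. *Appl. Comput. Harmon. Anal.*, 2022.

[7] C. Fang, H. He, Q. Long, W. Su. Exploring deep neural networks via layer-peeled model: minority collapse in imbalanced training. *PNAS*, 2021.

[8] Z. Zhu et al. A geometric analysis of neural collapse with unconstrained features. *NeurIPS*, 2021.

[9] J. Jiang et al. Generalized neural collapse for a large number of classes. *ICML*, 2024.

[10] J. Alcala et al. Neural collapse in the orthoplex regime. arXiv:2603.20587, 2026.

[11] L. Chen, B. Liu, K. Liang, Q. Liu. Lion secretly solves constrained optimization: as Lyapunov predicts. *ICLR*, 2024.

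[12] T. Dietterich, G. Bakiri. Solving multiclass learning problems via error-correcting output codes. *JAIR*, 1995.

[13] P. Delsarte. An algebraic approach to the association schemes of coding theory. *Philips Res. Rep. Suppl.*, 1973.

[14] A. Ashikhmin, A. Barg. Binomial moments of the distance distribution: bounds and applications. *IEEE Trans. Inform. Theory*, 1999.

[15] H. Cohn, Y. Zhao. Energy-minimizing error-correcting codes. *IEEE Trans. Inform. Theory*, 2014.

[16] M. Shub. *Global Stability of Dynamical Systems*. Springer, 1987.

[17] J. D. Lee et al. First-order methods almost always avoid strict saddle points. *Math. Program.*, 2019.

[18] P.-A. Absil, R. Mahony, B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.*, 2005.

# Appendix

Section A describes the stationary points of (1). Section B contains the second-order argument that forces collapse. Theorems 1 and 2 are deduced from it in Sections C and D. Section E proves Theorem 3, and Section F proves Theorems 4 and 5.

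## A Preliminaries and notations

At any feasible point, and for all classes $k,j$,

$$
\mathcal R(W,H,b)\ge\pi_k(b_j-b_k-2\tau d),\qquad \mathcal R(W,H,0)\le\log K+2\tau d. \tag{5}
$$

Modulo shifts of $b$, the sublevel sets of the risk are therefore compact, and (1) has a minimizer. The function log-sum-exp is strictly convex along every direction other than the constant one. Hence each $(W,H)$ has a unique optimal bias.

A feasible point is *stationary* if $\nabla_b\mathcal R=0$ and, for each entry of $W$ or $H$, a negative partial derivative forces the entry to be $1$ and a positive one forces it to be $-1$. Local minimizers are stationary.

Let $\ell_k(h)$ be the loss of a word of class $k$ with feature $h$. This function is convex. At a stationary point, every $h_s$ of class $k$ minimizes $\ell_k$ over the cube, whatever the value of $\mu_s$. By the strict convexity just mentioned,

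$$
\langle w_j-w_k,\;h_s-\bar h_k\rangle=0\qquad\text{for all $j$, whenever } y(s)=k. \tag{6}
$$

So the prediction $p_{s,j}$ depends only on the class $k$ of $s$, and we denote it by $p_{kj}$. Set $Q_{kj}=\pi_kp_{kj}>0$. The equation $\nabla_b\mathcal R=0$ says that the column sums of $Q$ equal its row sums. Thus

$$
e_k:=\sum_{j\ne k}Q_{kj}=\sum_{j\ne k}Q_{jk}>0 .
$$

Using this balance, the remaining partial derivatives are

$$
\frac{\partial\mathcal R}{\partial h_{s,i}}=\frac{\tau\mu_s}{\pi_k}\sum_{j\ne k}Q_{kj}\,(w_{j,i}-w_{k,i}),\qquad
\frac{\partial\mathcal R}{\partial w_{k,i}}=\tau\sum_{j\ne k}Q_{jk}\,(\bar h_{j,i}-\bar h_{k,i}), \tag{7}
$$

where $y(s)=k$. These formulas hold whenever the bias is optimal and the predictions depend only on the class.

**Lemma A.** *At a stationary point, each coordinate $i$ is of one of two kinds.*

- *Idle: neither $w_{k,i}$ nor $\bar h_{k,i}$ depends on $k$.*
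- *Active: both depend on $k$, and for each $k$ either $w_{k,i}=\bar h_{k,i}\in\{\pm1\}$ or both numbers lie in $(-1,1)$.*

*Proof.* Suppose $k\mapsto w_{k,i}$ is not constant. At any class where it is maximal, the first derivative in (7) is negative, so $\bar h_{k,i}=1$. At any class where it is minimal, $\bar h_{k,i}=-1$. Hence $k\mapsto\bar h_{k,i}$ is not constant, and $w_{k,i}=\pm1$ implies $\bar h_{k,i}=w_{k,i}$. The second formula in (7) gives the same statements with $w$ and $\bar h$ exchanged. ∎

## B Mean values and negative curvature

Call a pair $(k,i)$ *free* if $w_{k,i}$ and all $h_{s,i}$ with $y(s)=k$ lie in $(-1,1)$. Call it *locked* if $i$ is active and these numbers are all $1$ or all $-1$. A stationary point is *regular* if every pair is free or locked.

At a free pair, both derivatives in (7) vanish. This is a mean value property: $w_{k,i}$ is a weighted average of the other $w_{j,i}$, and likewise for $\bar h_{k,i}$.

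**Proposition B.** *Suppose that at a regular stationary point, the Hessian of $\mathcal R$ is positive semidefinite in the biases and the entries belonging to free pairs. Then no coordinate is idle, and the point is in near-binary collapse. If $\tau\le1$, it is in binary collapse.*

*Proof.* Fix a class $k$, and let $I$ be the set of $i$ such that $(k,i)$ is free. For vectors $a,c$ supported on $I$, consider the perturbation

$$
w_k\to w_k+ta,\qquad h_s\to h_s+tc\ \ \text{for all $s$ in class }k,\qquad b_k\to b_k-t\tau\langle a,\bar h_k\rangle .
$$

The derivative at $t=0$ of the logit of word $s$ for class $j$ is

$$
\zeta_{s,j}=\tau\,\mathbf 1_{\{y(s)=k\}}\langle w_j,c\rangle+\tau\,\mathbf 1_{\{j=k\}}\langle a,h_s-\bar h_k\rangle .
$$

Its second derivative is $2\tau\langle a,c\rangle$ if $y(s)=j=k$, and zero otherwise. Therefore

$$
\mathcal R''(0)=\sum_s\mu_s\operatorname{Var}_{j\sim p_s}(\zeta_{s,j})-2\tau e_k\langle a,c\rangle, \tag{8}
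$$

and this is nonnegative by hypothesis.

*Step 1.* We claim that no nonzero $\xi$ supported on $I$ is orthogonal to every $w_j-w_k$. Otherwise take $a=\xi$ and $c=M\xi$. Then $\langle w_j,c\rangle$ does not depend on $j$, so the variances in (8) do not depend on $M$. For large $M$, (8) is negative, which is a contradiction.

The claim has three consequences.

- For $s$ in class $k$, the vector $h_s-\bar h_k$ is supported on $I$ and satisfies (6). It is therefore zero.
- By regularity, an idle coordinate would belong to $I$, and its basis vector would contradict the claim. So there is none.
- The restrictions to $I$ of the $K-1$ vectors $w_j-w_k$ span $\mathbb R^I$. By the mean value property they are linearly dependent. Hence $|I|\le K-2$.

Since $k$ was arbitrary, the point is in near-binary collapse.

*Step 2.* Suppose $i\in I$, and let both $a$ and $c$ be the $i$-th basis vector. Since all features equal their class means, (8) gives

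$$
\mathcal R''(0)=\tau^2\sum_{j\ne k}Q_{kj}(w_{j,i}-w_{k,i})^2+\tau^2\sum_{j\ne k}Q_{jk}(1-p_{jk})(\bar h_{j,i}-\bar h_{k,i})^2-2\tau e_k .
$$

By the mean value property, the first sum equals $\sum_{j\ne k}Q_{kj}w_{j,i}^2-e_kw_{k,i}^2$, which is at most $e_k$. Without the factors $1-p_{jk}$, the second sum is at most $e_k$ for the same reason. Since $i$ is active and $p_{jk}>0$, these factors make it strictly smaller. Hence

$$
0\le\mathcal R''(0)<2\tau(\tau-1)e_k ,
$$

which forces $\tau>1$. For $\tau\le1$ every pair is therefore locked, and the point is in binary collapse. ∎

## C Proof of Theorem 1 and its converse

**Statements 1 and 2.** Let $\theta$ be a local minimizer. Form $\theta'$ by replacing each feature by its class mean, and then setting all idle coordinates of $W$ and $H$ to zero. Let $\theta_t=(1-t)\theta+t\theta'$.

Idle coordinates do not affect differences of logits. Together with (6), this shows that $\mathcal R(\theta_t)$ is constant in $t$. So $\theta_t$ is also a local minimizer for small $t>0$.

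By Lemma A applied to $\theta$, the point $\theta_t$ is regular. Indeed, its idle entries have moved into $(-1,1)$, and so has every $h_{s,i}$ whose class mean lies in $(-1,1)$. Proposition B therefore applies to $\theta_t$. In particular, $\theta_t$ has no idle coordinate and its features equal their class means. This forces $\theta_t=\theta$, and both statements follow.

**Statement 3.** Let $(W,H,b)$ be in binary collapse. By (7), the partial derivative with respect to each entry of $W$ or $H$ is nonzero, with sign opposite to that entry. These signs persist in a neighborhood. For a nearby feasible point we thus have

$$
\mathcal R(W',H',b')\ge\mathcal R(W,H,b')\ge\mathcal R(W,H,b).
$$

The first inequality is strict unless $(W',H')=(W,H)$. The second is strict unless $b'-b$ is constant.

**Statement 4.** Take $d=1$ and three classes $-,0,+$ with one word each. Give them frequencies $(\frac{1-\eta}2,\eta,\frac{1-\eta}2)$. Let $w=h=(-1,0,1)$ and let $b$ be optimal. By symmetry, $b_-=b_+$ and the derivatives in $w_0$ and $h_0$ vanish. The other four entries have the strict signs used in Statement 3. It therefore suffices to show that the Hessian in $(w_0,h_0,b)$ is positive definite modulo shifts.

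Reflection symmetry splits this Hessian into an even and an odd part. The even part involves only the biases, so it is positive definite modulo shifts. For the odd part, perturb $w_0$ by $ta$, $h_0$ by $tc$ and $b_\pm$ by $\pm t\beta$. Using $e_0=\eta(1-p_{00})=(1-\eta)p_{+0}$, we find

$$
\frac{\mathcal R''(0)}{e_0}=(\tau c+\beta)^2-2\tau ac+p_{++}(\tau a-\beta)^2+p_{+-}(\tau a+\beta)^2+\frac{4p_{++}p_{+-}}{p_{+0}}\,\beta^2 .
$$

As $\eta\to0$ we have $p_{+0}\le\eta/(1-\eta)\to0$, while $p_{+-}/p_{++}=\rho$. So the last coefficient tends to infinity. The other terms converge to a quadratic form whose restriction to $\beta=0$ is $\tau^2(a^2+c^2)-2\tau ac$. This restriction is positive definite when $\tau>1$. The whole form is therefore positive definite for small $\eta$. ∎

## D Proof of Theorem 2

Let $\psi(x)=-\sqrt{1-x^2}$ and define

$$
F_\varepsilon(\theta)=\mathcal R(\theta)+\varepsilon\sum_n\psi(\theta_n),
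$$

where $n$ runs over the entries of $W$ and $H$. The function $\sigma(g)=g/\sqrt{g^2+\varepsilon^2}$ is odd and increasing, and satisfies $\sigma(\varepsilon\psi'(x))=x$. So the equilibria of (2) and (3) correspond exactly to the critical points of $F_\varepsilon$ in the open cube, with $m=g$ and $v=g^2$.

### D.1 Strict saddles are avoided

**Lemma C.** *If $\nabla^2F_\varepsilon$ has a negative eigenvalue at an equilibrium, then the linearization of the flow has a positive eigenvalue there.*

*Proof.* Let $q_n=\sqrt{g_n^2+\varepsilon^2}$ for every parameter $n$. For $z\ge0$, let $D(z)$ be the diagonal matrix with entries

$$
D_n(z)=\frac{\gamma_1}{z+\gamma_1}\,\frac1{q_n}-\frac{\gamma_2}{z+\gamma_2}\,\frac{g_n^2}{q_n^3}.
$$

Since $\gamma_1\ge\gamma_2$, we have $0<D_n(z)\le1/\varepsilon$. Consider the symmetric matrix

$$
T(z)=\nabla^2\mathcal R+(z+\Lambda)D(z)^{-1}.
$$

For entries of $W$ and $H$ we have $1/D_n(0)=q_n^3/\varepsilon^2=\varepsilon\psi''(\theta_n)$. Hence $T(0)=\nabla^2F_\varepsilon$. On the other hand, $T(z)$ is positive definite for large $z$. So $T(z)x=0$ for some $z>0$ and $x\ne0$. Substitution shows that

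$$
\Big(x,\ \ \frac{\gamma_1}{z+\gamma_1}\nabla^2\mathcal R\,x,\ \ \frac{2\gamma_2}{z+\gamma_2}\,g\odot\nabla^2\mathcal R\,x\Big)
$$

is an eigenvector of the linearization of (2), with eigenvalue $z$. For (3), use $D(0)$ in place of $D(z)$. The eigenvector is then $x$. ∎

We conclude as in [17]. By the center-stable manifold theorem [16, Theorem III.7], each such equilibrium has a neighborhood in which the points whose forward orbits never leave form a null set. Countably many of these neighborhoods cover all such equilibria. A trajectory converging to one of them belongs to one of the null sets at some integer time, and flow maps are local diffeomorphisms. Thus, for almost every start, a limit of either flow satisfies

$$
\nabla F_\varepsilon=0,\qquad\nabla^2F_\varepsilon\succeq0 . \tag{9}
$$

### D.2 Passing to the limit

**Lemma D.** *For small $\varepsilon$, every solution of (9) is within $\delta$ of $\mathcal C$.*

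*Proof.* Solutions of (9) have optimal biases, so by (5) they lie in a fixed compact set modulo shifts. It suffices to show that any limit $\theta$ of solutions $\theta^\varepsilon$, with $\varepsilon\to0$, belongs to $\mathcal C$.

The equation $g_n=-\varepsilon\psi'(\theta^\varepsilon_n)$ shows that $\theta$ is stationary. For entries with $|\theta_n|<1$ we have $\varepsilon\psi''(\theta^\varepsilon_n)\to0$, so $\theta$ satisfies the Hessian hypothesis of Proposition B. It remains to show that $\theta$ is regular.

Let $x=h^\varepsilon_s$ and $x'=h^\varepsilon_{s'}$ be features of the same class $k$. They satisfy $\mu_s\nabla\ell_k(x)=-\varepsilon\psi'(x)$, and likewise for $x'$. Monotonicity of $\nabla\ell_k$ gives

$$
\frac1{\mu_s}\sum_i\psi'(x_i)(x'_i-x_i)+\frac1{\mu_{s'}}\sum_i\psi'(x'_i)(x_i-x'_i)\ge0 .
$$

Each product in these sums is at most $1$, so each is also bounded below uniformly in $\varepsilon$. Hence $x_i\to\pm1$ forces $x'_i$ to have the same limit. Consequently, at $\theta$, the condition $|\bar h_{k,i}|<1$ implies $|h_{s,i}|<1$ throughout class $k$. By Lemma A, all pairs with an active coordinate are free or locked.

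For idle coordinates, note that at $\theta^\varepsilon$

$$
\sum_k\frac{\partial\mathcal R}{\partial w_{k,i}}=0,\qquad\sum_s\frac{\partial\mathcal R}{\partial h_{s,i}}=\tau\sum_jw_{j,i}\frac{\partial\mathcal R}{\partial b_j}=0 .
$$

Each entry has sign opposite to its partial derivative. So every column of $W$ and of $H$ contains a nonnegative entry and a nonpositive entry, and this passes to the limit. The constant values of $w_{k,i}$ and $\bar h_{k,i}$ in an idle coordinate therefore lie in $(-1,1)$, and the corresponding pairs are free. Thus $\theta$ is regular, and Proposition B gives $\theta\in\mathcal C$. ∎

This proves Statement 1.

### D.3 Convergence of the memoryless flow

The gradient $g$ is bounded on the feasible set. Along (3), the entries of $W$ and $H$ therefore stay in a compact subinterval of $(-1,1)$. They satisfy

$$
\dot\theta_n=-\big[\sigma(g_n)-\sigma(-\varepsilon\psi'(\theta_n))\big],
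$$

while the biases satisfy $\dot\theta_n=-[\sigma(g_n)-\sigma(0)]$. By the mean value theorem, $\dot\theta_n=-a_n(t)\,\partial_nF_\varepsilon$ with $a_n(t)\in[a_0,1/\varepsilon]$ for some $a_0>0$. Hence

$$
\frac{d}{dt}F_\varepsilon\le-a_0\|\nabla F_\varepsilon\|^2,\qquad\|\dot\theta\|\le\|\nabla F_\varepsilon\|/\varepsilon .
$$

So $F_\varepsilon$ decreases to a limit $F_\infty$, and by (5) the trajectory is bounded modulo shifts. If $F_\infty$ is reached in finite time, the trajectory stops there.

Otherwise we use the Łojasiewicz inequality for analytic functions (see [18]). It provides $\vartheta\in(0,1)$ and $C$ such that $|F_\varepsilon-F_\infty|^{1-\vartheta}\le C\|\nabla F_\varepsilon\|$ near the compact set of limit points. For large $t$,

$$
-\frac d{dt}(F_\varepsilon-F_\infty)^\vartheta\ge\frac{\vartheta a_0}{C}\|\nabla F_\varepsilon\|\ge\frac{\vartheta a_0\varepsilon}{C}\|\dot\theta\| .
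$$

The trajectory has finite length, so it converges. With Sections D.1 and D.2, this proves Statement 2.

For Statement 3, recall that a point in binary collapse is a strict local minimizer. Choose a sphere around it, of radius at most $\delta$, on whose feasible part the risk is larger by a fixed positive amount. Since $F_\varepsilon\to\mathcal R$ uniformly, for small $\varepsilon$ no trajectory starting close enough to the center can reach this sphere. ∎

## E Sharp lower bound and proof of Theorem 3

We follow the method of [5, Appendix C]. For a sentence of class $x$, its *margin* against $x'$ is the logit of $x$ minus the logit of $x'$. Let $S_r(x)$ be the set of strings of $\Gamma$ at distance $r$ from $x$. We consider only radii with $n_r>0$. Let $\bar m_r$ be the average margin over $x$, over sentences of class $x$, and over $x'\in S_r(x)$.

Apply Jensen's inequality first to the exponential on each sphere, and then to the strictly convex function $(t_r)\mapsto\log(1+\sum_rn_re^{-t_r})$. This gives

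$$
\mathcal R\ge\log\Big(1+\sum_rn_re^{-\bar m_r}\Big), \tag{10}
$$

with equality exactly when every margin at distance $r$ equals $\bar m_r$.

Let $\bar h=\frac1K\sum_k\bar h_k$. Assumption 1 gives

$$
\bar h_{x_\ell}-\frac1{n_r}\sum_{x'\in S_r(x)}\bar h_{x'_\ell}=\frac{rK}{L(K-1)}\,(\bar h_{x_\ell}-\bar h). \tag{11}
$$

The left side sums to zero over $x$, for any choice of the vectors $\bar h_k$. So all concepts occur equally often in each position.

The relation $x'\in S_r(x)$ is symmetric. The biases therefore cancel in $\bar m_r$, and we may exchange $x$ and $x'$ in the terms containing $w_{x',\ell}$. By (11),

$$
\bar m_r=\frac{\tau rK}{K-1}\cdot\frac1{L|\Gamma|}\sum_{x,\ell}\langle w_{x,\ell},\bar h_{x_\ell}-\bar h\rangle\;\le\;\frac{\tau r}{K-1}\sum_k\|\bar h_k-\bar h\|_1 . \tag{12}
$$

Take any $t\in[-1,1]^K$ with mean $\bar t$. Choose signs $\epsilon_k$, with mean $\bar\epsilon$, such that $|t_k-\bar t|=\epsilon_k(t_k-\bar t)$. Then

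$$
\sum_k|t_k-\bar t|=\sum_kt_k(\epsilon_k-\bar\epsilon)\le\sum_k|\epsilon_k-\bar\epsilon|=K(1-\bar\epsilon^{\,2})\le K\omega . \tag{13}
$$

Equality forces $\epsilon$ to be nonconstant and $t=\epsilon$. Applying (13) to each coordinate in (12) yields $\bar m_r\le2\tau r\Delta$, and (10) gives the stated bound.

For a Plotkin code, the configuration (4) has every margin at distance $r$ equal to $2\tau r\Delta$. It therefore attains the bound.

Conversely, suppose the bound is attained. Equality in (13) makes $z_k:=\bar h_k$ a code with no constant coordinate. A vertex of the cube is an extreme point, so $h_s=z_{y(s)}$ whatever the frequencies. Equality in (12) gives $w_{x,\ell}=z_{x_\ell}$. Equality in (10) then reads

$$
2\tau\sum_\ell\mathrm{dist}(z_{x_\ell},z_{x'_\ell})+b_x-b_{x'}=2\tau\Delta\,\mathrm{dist}(x,x').
$$

Exchanging $x$ and $x'$ shows that $b$ is constant. If $\Gamma=[K]^L$, the pairs at distance one show that $Z$ is a Plotkin code. ∎

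## F Proof of Theorems 4 and 5

### F.1 The risk of a code

For any code $Z$, let $E(Z)$ be the risk of the point $w_k=z_k$, $h_s=z_{y(s)}$ with its optimal bias. When $\tau\le1$, Theorem 1 reduces (1) to minimizing $E$. Let $A_{kj}=\rho^{\mathrm{dist}(z_k,z_j)}$. The next lemma is a form of symmetric matrix scaling.

**Lemma E.** *We have*

$$
E(Z)=\min_{u>0}\Big\{\log(u^\top Au)-2\sum_k\pi_k\log u_k\Big\}-\mathrm{Ent}(\pi). \tag{14}
$$

*A minimizer normalized by $u^\top Au=1$ satisfies $u_k(Au)_k=\pi_k$.*

*Proof.* The expression in braces is scale invariant, and it tends to infinity at the boundary of the simplex. So a minimizer exists, and its first-order condition is $u_k(Au)_k=\pi_k$.

Set $b_k=\log u_k$. Then $\pi_kp_{kj}=u_kA_{kj}u_j$, whose column sums are $\pi_j$. This bias is therefore optimal. Its risk is $-\sum_k\pi_k\log(u_k^2/\pi_k)$, which equals the right side of (14). ∎

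For $u>0$, put $M_r=\sum_{\mathrm{dist}(z_k,z_j)=r}u_ku_j$. Delsarte's argument [13] gives

$$
\sum_rM_r\mathcal K_n(r)=\sum_{|J|=n}\Big(\sum_ku_k\prod_{i\in J}z_{k,i}\Big)^2\ge0 .
$$

So $M/M_0$ is a quasicode.

For a quasicode $B$ of size $N$, let $\mathcal E(B)=\sum_rB_r\rho^r$ and $\hat B_n=\sum_rB_r\mathcal K_n(r)\ge0$. Evaluating the generating function of the $\mathcal K_n$ at $t=\tanh\tau$ and at $t=1$ gives

$$
\mathcal E(B)=\kappa\sum_n(\tanh\tau)^n\hat B_n,\qquad\sum_n\hat B_n=2^d .
$$

Since $\hat B_0=N$, it follows that

$$
\mathcal E(B)\ge\kappa N,\qquad\text{with strict inequality if }N<2^d. \tag{15}
$$

### F.2 Proof of Theorem 4

For balanced classes, (14) says that $Ke^{E(Z)}$ is the minimum of $u^\top Au$ subject to $\prod_ku_k=1$. Fix such a $u$. Let $B=M/M_0$ and let $N$ be its size, so that $u^\top Au=M_0\,\mathcal E(B)$. By the inequality of arithmetic and geometric means,

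$$
M_0\ge\sum_ku_k^2\ge K,\qquad M_0N=\Big(\sum_ku_k\Big)^2\ge K^2 .
$$

Next, the binomial theorem gives

$$
\rho^r=\rho^d\sum_{j=0}^d(\rho^{-1}-1)^j\binom{d-r}{j}.
$$

All coefficients here are positive, and the functions $\binom{d-r}{j}$ form a basis of the functions on $\{0,\dots,d\}$. Hence $B^\star$ is the *unique* minimizer of $\mathcal E$ among quasicodes of size $K$. We distinguish three cases.

- If $N>K$, mix $B$ with $(1,0,\dots,0)$ to obtain a quasicode of size $K$. This strictly lowers $\mathcal E$. So $\mathcal E(B)>\mathcal E(B^\star)$, and $u^\top Au>K\mathcal E(B^\star)$.
- If $N<K$, mix $B$ with the distance distribution of the whole cube to obtain a quasicode of size $K$. The cube has size $2^d\ge K$ and energy $\kappa2^d$. By (15), the mixing strictly lowers the ratio of energy to size. So $\mathcal E(B)/N>\mathcal E(B^\star)/K$, and $u^\top Au=M_0N\cdot\mathcal E(B)/N>K\mathcal E(B^\star)$.
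- If $N=K$, then $u^\top Au\ge K\mathcal E(B^\star)$. Equality requires $B=B^\star$ and $M_0=K$. The latter forces $u=(1,\dots,1)$ and distinct codewords, so $Z$ has distance distribution $B^\star$.

Thus $E(Z)\ge\log\mathcal E(B^\star)$, with equality only for codes with distance distribution $B^\star$. The choice $u=(1,\dots,1)$ shows that all such codes attain the bound. ∎

### F.3 Proof of Theorem 5

For the lower bound, normalize $\sum_ku_k=1$ in (14). Then $u^\top Au\ge\kappa$ by (15), and $-\sum_k\pi_k\log u_k\ge\mathrm{Ent}(\pi)$ by Gibbs' inequality.

For the upper bound, take $u_k=\sqrt{\pi_k}$, so that $E(Z)\le\log(u^\top Au)$. For a uniformly random code, each off-diagonal entry of $A$ has mean $\kappa$. Some code therefore satisfies the stated bound. This argument does not use $\tau\le1$.

Finally, let $Z$ be optimal and let $u$ be normalized as in Lemma E. Then $u_j^2\le\pi_j$, so $\sum_ju_j\le\sqrt K$. For $x\in\{\pm1\}^d$, define

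$$
\Phi_k(x)=\sum_{j\ne k}u_j\,\rho^{\mathrm{dist}(x,z_j)} .
$$

The codeword $z_k$ minimizes $\Phi_k$, since otherwise replacing it would lower (14). Averaging over $x$ gives $\Phi_k(z_k)\le\kappa\sqrt K$ for every $k$.

For $k\ne j$ and $r=\mathrm{dist}(z_k,z_j)$, we deduce that $u_j\le\kappa\sqrt K\rho^{-r}$. Hence

$$
\pi_j=u_j\big(u_j+\Phi_j(z_j)\big)\le2K\kappa^2\rho^{-2r}.
$$

Substitute $\rho^r=e^{\tau(\langle z_k,z_j\rangle-d)}$ and $\kappa=e^{-\tau d}(\cosh\tau)^d\le e^{-\tau d+\tau^2d/2}$. Taking logarithms gives the stated bound on $\langle z_k,z_j\rangle/d$. ∎
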